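\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{open}{Open problem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\size}{{\rm size}}

\begin{document}

\title{Finite-State Complexity, Coin Changing and the Golden Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The finite-state complexity of a string is the least combined length of
the code of a transducer and an input on which it outputs the string.
Calude, Salomaa and Roblot illustrated this measure by a coin-changing
description of $w_m=1010^21\cdots0^m1$. We prove that, with respect to
their standard encoding, the complexity of $w_m$ is
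$\frac m2\log_2m+\frac m4\log_\varphi\log_2m+O(m)$, where $\varphi$ is
the golden ratio. More generally, we find within $O(m)$ the size of the
best description with at most $s$ states, whenever $s$ exceeds a
constant multiple of $\log m$. We also show that the state-size
hierarchy is infinite for every encoding in which code length is at
least proportional to the total length of the transition outputs. If
this condition is relaxed by any computable, nondecreasing, unbounded
factor, the hierarchy can collapse to its first level. This answers a
question of the same authors.\\
Keywords: finite transducers, descriptional complexity, lower bounds,
state-size hierarchy, Fibonacci numbers
\end{abstract}

\section{Introduction}

Computable analogues of Kolmogorov complexity are obtained by describing
strings with devices weaker than Turing machines. Context-free
grammars~\cite{CLL} and finite automata~\cite{SW} have both been used in
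this way. Finite transducers, acting as compressors~\cite{ZL} or as
decompressors~\cite{DM}, measure the information rate of infinite
sequences. In that setting the transducer is fixed while the sequence
grows, and its own size disappears in the limit.

The {\em finite-state complexity\/} of Calude, Salomaa and
Roblot~\cite{CSR10,CSR11,CSR12} charges for both the transducer and its
input. In~\cite{CSR10} these authors prove that, for their standard
encoding of transducers, minimal descriptions need unboundedly many
states; in other words, the {\em state-size hierarchy\/} is infinite.
They ask whether some other computable encoding makes it collapse.

The worked example of~\cite{CSR10} concerns the strings
$$
w_m=1010^210^31\cdots0^m1,\qquad m\geq1 .
$$
There each run of zeros in $w_{99}$ is paid out in coins, using a system
of denominations due to Shallit~\cite{Sh}, and it is noted that the
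choice of better systems leads towards postage stamp problems. Binary
denominations give a description of $w_m$ of size $m\log_2m+O(m)$,
whereas the general square-root lower bound (cf.~\cite{CSR11}) is only
$\Omega(m)$. We know of no sharper asymptotic estimate in the
literature.

Our main result determines how far this example can be improved. No
system of denominations brings the size below $m\log_2m$, but the
complexity of $w_m$ is
$$
\frac m2\log_2m+\frac m4\log_\varphi\log_2m+O(m),
\qquad \varphi=\frac{1+\sqrt5}{2}.
$$
The factor $\frac12$ is gained by using almost every input symbol for two
consecutive runs. The second term is the cost of holding these symbols
in the states while long outputs are being produced. For a suitable
constant $c$ and every $s\geq c\log_2m$, we also determine within $O(m)$
the least size of a description with at most $s$ states. It follows that
every minimal description of $w_m$ has
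$\Omega(\sqrt m/(\log m)^\gamma)$ states, where
$\gamma=1/(4\log_2\varphi)=0.360\ldots$, and that this order of states
suffices to come within $O(m)$ of the minimum. These statements hold for
the standard encoding and, with the same coefficients, for all encodings
that are {\em tabular\/} in the sense of Section~\ref{prelim}.

We then consider how far the hierarchy theorem extends. The hierarchy is
infinite as soon as the code of each transducer has length at least
proportional to the total length $\lambda$ of its outputs. On the other
hand, for every computable, nondecreasing, unbounded function $\omega$
there is a polynomial-time encoding with code lengths at least
$\lambda/\omega(\lambda)$ in which all minimal descriptions have one
state. This solves Open problem~3 of~\cite{CSR10}.

Several ingredients come from earlier work. Splitting the binary digits
of an integer into two classes is a classical way of constructing
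additive bases, see~\cite{dB}. Lemma~\ref{states} is a count of distinct
phrases in the manner of Ziv and Lempel~\cite{ZL}. Lemma~\ref{common} is
a counting analogue of the inequality
$H(Z)\leq H(Z|X)+H(Z|Y)+I(X;Y)$, familiar from the study of common
information~\cite{GK,HRSV}. Calude, Staiger and Stephan~\cite{CSS}
related finite-state complexity to Kolmogorov complexity by giving short
codes to transducers with long outputs, and our collapsing encoding uses
the same device.

\section{Preliminaries}
\label{prelim}

We write $\varepsilon$ for the empty string and $\log$ for $\log_2$. The
Fibonacci numbers are given by $F_{-1}=1$, $F_0=0$ and
$F_j=F_{j-1}+F_{j-2}$. They satisfy
$\varphi^{j-2}\leq F_j\leq\varphi^{j-1}$ for $j\geq1$.

Our model is that of~\cite{CSR10}. A {\em transducer\/} $T$ has a state
set $Q=\{1,\ldots,n\}$, start state $1$, and a transition function
$Q\times\{0,1\}\to Q\times\{0,1\}^*$. Thus a transition reads exactly one
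symbol and outputs a string. The concatenation of the outputs produced
on input $p$ is $T(p)$. We put $\size(T)=n$, and we let $\lambda(T)$ be
the sum of the lengths of the outputs of all $2n$ transitions.

A {\em computable encoding\/} $S$ is a computable bijection
$\sigma\mapsto T^S_\sigma$ from a decidable set of binary strings, called
codes, onto the set of transducers. It is a {\em polynomial-time
encoding\/} if codes can be recognised, and converted to transition
tables, in polynomial time. If $T^S_\sigma(p)=x$, then $(T^S_\sigma,p)$
is a {\em description\/} of $x$ of size $|\sigma|+|p|$. The least size of
a description is the {\em finite-state complexity\/} $C_S(x)$, and a
description of this size is {\em minimal}. By $C_S^{\leq s}(x)$ we denote
the least size of a description with at most $s$ states. The state-size
hierarchy consists of the languages
$$
L^S_{\leq n}=\{x\in\{0,1\}^*\mid C_S^{\leq n}(x)=C_S(x)\},\qquad n\geq1.
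$$

We call $S$ {\em output-linear\/} if there is a constant $\eta>0$ such
that every code $\sigma$ satisfies
\begin{equation}
\label{linear}
|\sigma|\geq\eta\cdot\lambda(T^S_\sigma).
\end{equation}
We call $S$ {\em tabular\/} if, in addition,
$|\sigma|=O(\lambda(T^S_\sigma)+\size(T^S_\sigma)^2)$. The {\em standard
encoding\/} $S_0$ of~\cite{CSR10} lists the targets and outputs of the
transitions, with the help of the self-delimiting code
$v^\dagger=v_10v_20\cdots v_{r-1}0v_r1$ of a nonempty string
$v=v_1\cdots v_r$. We need only that it is a polynomial-time encoding and
that the standard code $\sigma$ of an $n$-state transducer $T$ satisfies
$$
2\lambda(T)\leq|\sigma|\leq2\lambda(T)+4n(\log n+2).
$$
In particular, $S_0$ is tabular.

For the lower bounds we subdivide the transitions of a transducer $T$. A
transition with output $0^{a_0}10^{a_1}\cdots10^{a_r}$, where
$r,a_0,\ldots,a_r\geq0$, is replaced by a path of $2r+1$ edges through
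new vertices, labelled $0^{a_0},1,0^{a_1},\ldots,1,0^{a_r}$. The first of
these edges has {\em cost\/} $1$ and the others have cost $0$. An edge
labelled $1$ is a {\em separator}. An edge $e$ labelled $0^a$ is
{\em plain\/} and has {\em length\/} $|e|=a$. For a nonempty path $P$, in
which edges may repeat, let $\#P$ be the number of its edges and let
$\kappa(P)$ be the total cost of all its edges except the first. If
$\lambda(T)>0$ and $P$ begins with a plain edge $e$, the {\em weight\/}
of $P$ is
$$
\mu(P)=\frac{|e|}{\lambda(T)}\,2^{-\kappa(P)} .
$$
A set of paths is {\em prefix-free\/} if no member is a proper prefix of
another. We use Kraft's inequality in the following form.

\begin{lemma}
\label{kraft}
Let $\cal P$ be a prefix-free set of nonempty paths. If they all begin
with the same edge, then $\sum_{P\in\cal P}2^{-\kappa(P)}\leq1$. If they
all begin with plain edges and $\lambda(T)>0$, then
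$\sum_{P\in\cal P}\mu(P)\leq1$.
\end{lemma}

\begin{proof}
Each vertex has either two outgoing edges of cost $1$ or one outgoing
edge of cost $0$. Hence $2^{-\kappa(P)}$ is the probability that a
uniform random walk, started with the first edge of $P$, follows $P$. For
a prefix-free set these events are disjoint. The second claim follows
from the first because the lengths of the plain edges sum to at most
$\lambda(T)$.
\end{proof}

Suppose that $T(p)=10^{a_1}1\cdots0^{a_N}1$. The computation is then a
path of cost $|p|$ with $N+1$ occurrences of separators. The part
strictly between the $i$th and the $(i+1)$st is the {\em block\/} $B_i$.
Its length, meaning the sum of the lengths of its edges, is $a_i$. We
denote its cost by $b_i$, so that $\sum_ib_i\leq|p|$. Observe that
\begin{equation}
\label{cost}
\mbox{the first edge of a block has cost $0$ and all its other edges have
cost $1$.}
\end{equation}
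A block is {\em inner\/} if the two separators around it come from a
single application of a transition. An inner block consists of one edge.
Any other block is preceded by the last separator of some subdivided
transition and begins with the last edge of that transition.

\section{Finite-state complexity of the strings $w_m$}
\label{upper}

We first look at what coin changing can achieve.

\begin{example}
\label{coins}
In the transducer of~\cite[Example~3.1]{CSR10} the symbol $1$ occurs just
once in the list of outputs, and this remains so if the denominations are
changed. Let $T$ be any transducer with this property and let $T(p)=w_m$.
There is a single separator $e$, and the $m$ paths $eB_ie$ are distinct
and form a prefix-free set. Hence $\sum_i2^{-b_i}\leq1$, and convexity
gives $|p|\geq m\log m$.

With the standard encoding this bound is attained up to $O(m)$. It
suffices to take a cycle of states that reads the binary digits of $i$
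and outputs $2^t$ zeros when the digit of value $2^t$ is $1$.
\end{example}

For $t\geq2$ we define
$$
\Phi(t)=\frac12\log t+\frac14\log_\varphi\log t .
$$

\begin{theorem}
\label{main}
There is an absolute constant $c$ such that, for every tabular encoding
$S$ and all integers $m\geq2$ and $s\geq c\log m$,
$$
C_S^{\leq s}(w_m)=m\cdot\max\Big\{\log\frac ms,\ \Phi(m)\Big\}+O(m),
$$
where the implied constant depends only on $S$. In particular,
$C_S(w_m)=m\Phi(m)+O(m)$.
\end{theorem}

The upper bound is proved in this section and the lower bound in the
next. The idea of the construction is as follows. While finishing the run
$0^{i-1}$, the transducer reads about half of the digits of $i-1$ and
keeps them in its state. Apart from a carry, these are also digits of
$i$. It uses them again to begin the run $0^i$, forgetting them as it
goes, and then reads the other half.

The obstacle is that an output of length $m/2^z$, produced while $o$
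digits are stored, appears $2^o$ times in the transition table. We can
afford this only if $o$ is at most about $z$. The stored digits must
therefore be released in groups, least significant first, and each group
takes an input symbol. The condition $o\leq z$ allows the groups to grow
like the Fibonacci numbers.

\begin{proposition}
\label{construction}
Let $m$ have $\ell$ binary digits, let $q\geq1$ be an integer, and put
$k=\lceil\frac12\log_\varphi q\rceil+2$. If $2q+k\leq\ell$, then there
are $T$ and $p$ with $T(p)=w_m$ and
$$
\size(T)=O(2^q+\ell),\qquad\lambda(T)=O(m),\qquad
|p|\leq m(\ell-q)+3m+1,
$$
where the implied constants are absolute.
\end{proposition}

\begin{proof}
Put $o_j=\min\{q,F_j+j\}$ for $-1\leq j\leq2k$. This sequence is
nondecreasing, $o_{-1}=o_0=0$ and $o_{2k-1}=o_{2k}=q$. For $j\geq1$ the
values below $q$ are distinct, and $o_j=q$ only if
$j\geq\log_\varphi q-O(1)$. Therefore
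\begin{equation}
\label{fewstates}
\sum_{j=1}^{2k}2^{o_j}=O(2^q).
\end{equation}

Write each of $0,\ldots,m$ with $\ell$ binary digits. Divide the $2q$
most significant positions, from left to right, into intervals
$I_1,\ldots,I_{2k}$ with $|I_j|=o_j-o_{j-2}$. Exactly $o_{j-1}+o_{j-2}$
positions precede $I_j$. Give $I_j$ {\em colour\/} $1$ if $j$ is odd and
colour $2$ if $j$ is even. Then $I_j$ and the earlier intervals of its
colour contain $o_j$ positions, and each colour has $q$ positions in all.
For $a\in\{1,2\}$ let $y_a(i)\in\{0,1\}^q$ list the digits of $i$ of
colour $a$, from left to right. The remaining $g=\ell-2q\geq k$ digits,
of values $2^0,\ldots,2^{g-1}$, are {\em uncoloured}.

For $y\in\{0,1\}^{o_j}$ let $v_j(y)$ be the number whose digits in $I_j$
are the last $|I_j|$ symbols of $y$ and whose other digits are zero. Then
$$
\sum_{y\in\{0,1\}^{o_j}}v_j(y)\leq2^{\ell+o_j-o_{j-1}-o_{j-2}} .
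$$
If $o_{j-1}<q$, the Fibonacci recurrence shows that the exponent is at
most $\ell+3-j$. For the single $j$ with $o_{j-2}<q=o_{j-1}$ it is at
most $\ell$. For larger $j$ the interval $I_j$ is empty and $v_j=0$.
Thus
\begin{equation}
\label{fewoutputs}
\sum_{j=1}^{2k}\ \sum_{y\in\{0,1\}^{o_j}}v_j(y)\leq9\cdot2^\ell .
\end{equation}

The transducer has four kinds of states. Below, $a$ is a colour and $b$
is an input symbol.
\begin{itemize}
\item $[\uparrow,j,y]$, where $1\leq j\leq2k$ and $|y|=o_j$. On input
$b$ it outputs $v_j(y)+b\,2^{\lceil j/2\rceil-1}$ zeros. If $j\geq3$,
the next state is $[\uparrow,j-2,y']$, where $y'$ is the prefix of $y$
of length $o_{j-2}$. If $j\leq2$, the next state is $[\to,3-j,k]$.
\item $[\to,a,t]$, where $k\leq t<g$. On input $b$ it outputs $b\,2^t$
zeros and enters $[\to,a,t+1]$. We regard $[\to,a,g]$ as another name
for $[\downarrow,a,\varepsilon]$.
\item $[\downarrow,a,y]$, where $|y|<q$. On input $b$ it enters
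$[\downarrow,a,yb]$. It outputs $v_j(yb)$ zeros if $|yb|=o_j$ for a
nonempty interval $I_j$ of colour $a$, and it outputs $\varepsilon$
otherwise. For $|y|=q$ we regard $[\downarrow,a,y]$ as another name for
$[+,a,y,0]$.
\item $[+,a,y,t]$, where $|y|=q$, $0\leq t\leq q$, and either $t=0$ or
$y$ ends in $1^{t-1}$. On input $1$ it outputs $\varepsilon$ and enters
$[+,a,y,t+1]$, or loops if there is no such state. On input $0$ it
outputs $1$ and enters $[\uparrow,2k-2+a,y^*]$, where $y^*$ is $y$ with
its last $t$ symbols complemented.
\end{itemize}
The start state is $[+,1,0^q,0]$.

For each $t$ there are at most $2^{q-t+2}$ states of the last kind.
Together with~(\ref{fewstates}) this gives $\size(T)=O(2^q+\ell)$. Each
term $v_j(y)$ contributes to at most three outputs. The uncoloured digits
and the symbols $1$ contribute $O(2^{q+k}+2^g)$ in total. Hence
$\lambda(T)=O(2^\ell)=O(m)$ by~(\ref{fewoutputs}).

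Suppose that $T$ is in state $[+,a,y_a(i-1),0]$, where $1\leq i\leq m$.
Let $2^{\nu(i)}$ be the largest power of two dividing $i$. The expansion
of $i-1$ ends in $01^{\nu(i)}$, and complementing this suffix gives $i$.
So $y_a(i)$ is obtained from $y_a(i-1)$ by complementing a suffix of some
length $t\leq\nu(i)+1$, in which all symbols except possibly the first
are $1$. We supply the following input.
\begin{enumerate}
\item The string $1^t0$. This outputs $1$ and leads to
$[\uparrow,2k-2+a,y_a(i)]$.
\item The uncoloured digits of $i$, in the order of values
$2^{k-1},\ldots,2^0,2^k,\ldots,2^{g-1}$. The number of zeros output is
the total value of these digits and of the digits of $i$ of colour $a$.
The state reached is $[\downarrow,3-a,\varepsilon]$.
\item The string $y_{3-a}(i)$. The number of zeros output is the total
value of the digits of $i$ of colour $3-a$. The state reached is
$[+,3-a,y_{3-a}(i),0]$.
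\end{enumerate}
Altogether $10^i$ is output using at most $\ell-q+\nu(i)+2$ input
symbols. We do this for $i=1,\ldots,m$ and append a $0$ to produce the
final $1$. Since $\sum_{i\leq m}\nu(i)\leq m$, the bound on $|p|$
follows.
\end{proof}

For instance, when $q=10$ the twenty leading positions are coloured
$11\,222\,111\,2222\,11111\,222$. The fifth interval is handled with ten
digits in memory, and its value is less than $2^{\ell-12}$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{main}]
Let $c_0$ be such that $\size(T)\leq c_0(2^q+\ell)$ in
Proposition~\ref{construction}, and put $c=4c_0$. Then $s\geq2c_0\ell$.
Choose
$$
q=\min\Big\{\Big\lfloor\log\frac{s}{2c_0}\Big\rfloor,\
\Big\lfloor\frac{\ell-\lceil\frac12\log_\varphi\ell\rceil-2}{2}
\Big\rfloor\Big\}.
$$
For all $m$ above an absolute constant we have $q\geq1$, and the
proposition applies. The transducer has at most $s$ states. It also has
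$O(\sqrt m)$ states, so its code in a tabular encoding has length $O(m)$.
Finally, $\ell-q=\max\{\log(m/s),\Phi(m)\}+O(1)$. The finitely many
remaining values of $m$ are covered by the one-state identity transducer.
\end{proof}

\section{Lower bounds and state-size}
\label{lower}

Throughout this section $m\geq2$, $T(p)=w_m$ and $\lambda=\lambda(T)$.
The block $B_i$ has length $i$. Until an encoding is mentioned, all
implied constants are absolute. We begin with the bound that depends on
the number of states.

\begin{lemma}
\label{states}
If $\size(T)\leq s$, then
$|p|\geq m\log(m/s)-2m-\sqrt{2\lambda}\,\log m$.
\end{lemma}

\begin{proof}
We may assume $s\leq m$. The inner blocks are edges of distinct positive
lengths, so there are at most $\sqrt{2\lambda}$ of them. Extend each of
the other blocks by the two separators around it. The resulting paths are
distinct, form a prefix-free set, and have at most $2s$ different first
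edges. By Lemma~\ref{kraft}, $\sum2^{-b_i}\leq2s$ over these blocks.
Since $\log y\leq y$ for $y>0$, we have
$b_i\geq\log(m/s)-(m/s)2^{-b_i}$. Summing over the blocks that are not
inner gives the claim.
\end{proof}

The main work lies in the next bound, where the number of states is
unrestricted.

\begin{theorem}
\label{golden}
If $m\geq2$ and $T(p)=w_m$, then
$|p|\geq m\Phi(m)-O\big(m\log(2+\lambda(T)/m)\big)$.
\end{theorem}

Fix an integer $M$ with $2\leq M\leq m/2$. We study the blocks
$B_{M+1},\ldots,B_{2M}$, and put
$$
\Lambda=\log(2+\lambda/M),\qquad J=\{M+2,\ldots,2M\}.
$$
Note that $\Lambda\geq1$ and $M/\lambda\geq2^{-\Lambda}$.

We cut each block at a long edge. There are few long edges, so little
information can cross such a cut. Call a sequence of plain edges
{\em heavy\/} if, for some $h\geq1$, at least $h$ of its terms have
length at least $M/(h(h+1))$. In a sequence that is not heavy the $h$th
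largest length is less than $M/(h(h+1))$ for every $h$, so the lengths
sum to less than $M$. Hence $B_i$ is heavy for $M<i\leq2M$.

The {\em ascent\/} $A_i$ is the shortest heavy prefix of $B_i$. Put
$k_i=\#A_i$, let $e_i$ be the last edge of $A_i$, and let $h_i$ be a
value of $h$ witnessing that $A_i$ is heavy. By minimality of the prefix,
$|e_i|\geq M/(h_i(h_i+1))$. Thus $\delta_i=\log(\lambda/|e_i|)$ satisfies
\begin{equation}
\label{delta}
\delta_i\leq\Lambda+2\log(h_i+1).
\end{equation}
The {\em descent\/} $D_i$ is the part of the computation that begins with
the last edge of $A_i$ and ends with the separator following $B_i$. For
$i\in J$ let $E_i$ be the path $D_{i-1}A_i$.

The set of all descents is prefix-free, because a descent ends at its
only separator. The set of all paths $E_i$ is prefix-free, because $E_i$
ends as soon as the part after its only separator becomes heavy. Moreover
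the pair $(E_i,D_i)$ determines $B_i$, and hence $i$. For $i\in J$ define
the real number $x_i$ by
$$
\mu(E_i)\mu(D_i)=2^{-x_i}/M .
$$
These observations and Lemma~\ref{kraft} give
\begin{equation}
\label{xsum}
\sum_{i\in J}2^{-x_i}\leq M .
\end{equation}
By~(\ref{cost}) we have $b_i=k_i-1+\kappa(D_i)$ and
$\kappa(E_i)=\kappa(D_{i-1})+k_i-1$. Since
$\log M+x_i=\delta_{i-1}+\kappa(E_i)+\delta_i+\kappa(D_i)$, we obtain
\begin{equation}
\label{twoblocks}
b_{i-1}+b_i=\log M+x_i+k_{i-1}-1-\delta_{i-1}-\delta_i,\qquad i\in J.
\end{equation}
The summand $\log M$ will give the leading term of
Theorem~\ref{golden}. For the second term we show that ascents have many
edges on average.

A {\em tail\/} of an ascent is a nonempty suffix of it. The
{\em remainder\/} of a tail is the sum of the lengths of the edges that
precede it in the ascent. A tail with a small remainder, together with
the descent, nearly determines the length of the block. Two consecutive
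blocks have nearly the same length. The next lemma deduces that their
tails cannot often have both small remainders and large weights.

\begin{lemma}
\label{common}
There are real numbers $t_i\geq0$, $i\in J$, with
$\sum_{i\in J}t_i\leq6M$ and the following property. Let $i\in J$ and let
$r$ be an integer with $1\leq r\leq\log M$. If $U$ is a tail of
$A_{i-1}$, $V$ is a tail of $A_i$, and both have remainder at most
$M2^{-r}$, then
$$
2^r\mu(U)\mu(V)\leq2^{x_i+2t_i}\,r^4\,4^{\#U+\#V}.
$$
\end{lemma}

\begin{proof}
Fix integers $u,v\geq1$ and $1\leq r\leq\log M$, and put
$R=M2^{-r}\geq1$. Let $J(r,u,v)$ consist of those $i\in J$ for which
$A_{i-1}$ has a tail $U_i$ with $u$ edges, $A_i$ has a tail $V_i$ with
$v$ edges, and both remainders are at most $R$. Partition $J(r,u,v)$ into
classes $J_z$ according to the value $z=\lfloor i/R\rfloor$. Each class
has at most $2R$ elements.

Let $\alpha_z$ be the sum of $\mu(E)\mu(U)$ over the {\em distinct\/}
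pairs $(E,U)$ of the form $(E_i,U_i)$, $i\in J_z$. Let $\beta_z$ be the
corresponding sum for the pairs $(D_i,V_i)$. The pair $(E_i,U_i)$
determines the difference between $i-1$ and the remainder of $U_i$. It
therefore confines $i$ to a closed interval of length $R$, and so it
occurs in at most two classes. The paths $E_i$ form a prefix-free set,
and so do the paths with exactly $u$ edges. Hence $\sum_z\alpha_z\leq2$
by Lemma~\ref{kraft}. Likewise $(D_i,V_i)$ determines the difference
between $i$ and the remainder of $V_i$, and $\sum_z\beta_z\leq2$.

Put $g_i=\mu(E_i)\mu(U_i)\mu(D_i)\mu(V_i)$. As $(E_i,D_i)$ determines
$i$, we have $\sum_{i\in J_z}g_i\leq\alpha_z\beta_z$. Two applications of
the Cauchy--Schwarz inequality yield
$$
\sum_{i\in J(r,u,v)}\sqrt{g_i}\ \leq\ \sum_z\sqrt{2R\alpha_z\beta_z}
\ \leq\ 2\sqrt{2R}\ \leq\ 3\sqrt R .
$$
Define
$$
f_i(r,u,v)=\sqrt{2^rMg_i}=\sqrt{2^{r-x_i}\mu(U_i)\mu(V_i)}
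$$
for $i\in J(r,u,v)$, and $f_i(r,u,v)=0$ for the other $i\in J$. We have
shown that $\sum_if_i(r,u,v)\leq3M$.

Now let $r,u,v$ vary, and set
$$
t_i=\sum_{r,u,v}r^{-2}2^{-u-v}f_i(r,u,v).
$$
Then $\sum_it_i\leq6M$. Each term of the sum defining $t_i$ is at most
$t_i\leq2^{t_i}$, and squaring this inequality gives the claim.
\end{proof}

We next extend tails of two consecutive ascents backwards, always working
on the one with the larger remainder. By Lemma~\ref{common}, the number
of leading digits that both tails have accounted for can grow only at the
Fibonacci rate.

\begin{lemma}
\label{fibonacci}
For each $i\in J$ there is an integer $\xi_i\geq h_{i-1}+h_i$ such that,
with $\tau_i=\Lambda+\xi_i+|x_i|+t_i$,
$$
k_{i-1}+k_i\geq\log_\varphi\log M+\xi_i-\log_\varphi\tau_i-O(1).
$$
\end{lemma}

\begin{proof}
We define tails $U_n$ of $A_{i-1}$ and $V_n$ of $A_i$ for
$n=0,\ldots,N$. With $h=h_{i-1}$, let $U_0$ begin at the first edge of
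$A_{i-1}$ of length at least $M/(h(h+1))$. Then $\#U_0\geq h$. Define
$V_0$ in the same way from $A_i$ and $h_i$. Since
$h(h+1)\leq2^{h+1}$ and $\kappa(W)\leq\#W-1$ for every path $W$,
\begin{equation}
\label{initial}
\mu(W)\geq2^{-\Lambda}4^{-\#W}\qquad\mbox{for }W\in\{U_0,V_0\}.
\end{equation}

Given $U_n$ and $V_n$, let $Y_n$ be the larger of their remainders. If
$Y_n=0$, we put $N=n$ and stop. Otherwise we perform {\em step\/} $n$ as
follows. Take one of the two tails that has remainder $Y_n$. For some
$j\geq1$ the $j$th edge before it in its ascent, counting backwards, has
length at least $Y_n2^{-j}$, since otherwise these lengths would sum to
less than $Y_n$. Extend the tail so that it begins with this edge, and
leave the other tail unchanged. This defines $U_{n+1}$ and $V_{n+1}$. The
extended tail $W$ has $\#W\geq j$, so
\begin{equation}
\label{extended}
\mu(W)\geq\frac{Y_n2^{-j}}{\lambda}\,2^{-\#W}
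\geq\frac{Y_n}{M}\,2^{-\Lambda}4^{-\#W}.
\end{equation}

Every step adds at least one edge. Hence the process stops, and
$\#U_n+\#V_n-n$ is nondecreasing in $n$. Let $\xi_i$ be its final value.
Then $\xi_i\geq h_{i-1}+h_i$,
\begin{equation}
\label{edges}
\#U_n+\#V_n\leq n+\xi_i\quad(0\leq n\leq N),
\qquad\mbox{and}\qquad k_{i-1}+k_i\geq N+\xi_i .
\end{equation}

It remains to bound $N$ from below. Put $G_n=F_{n+5}-n-4$ for $n\geq-2$.
This sequence is nondecreasing, and
$$
G_{-2}=G_{-1}=0,\qquad
G_n=G_{n-1}+G_{n-2}+n+1\leq\varphi^{n+4}\quad(n\geq0).
$$
Let $\theta=\lceil24\tau_i\rceil$. As $\tau_i\geq3$, we have
$\theta\geq72$. We claim that
\begin{equation}
\label{claim}
Y_n>M2^{-\theta G_n}\qquad
\mbox{whenever $0\leq n\leq N$ and $\theta G_n\leq\log M$.}
\end{equation}

Suppose that $n$ is the least counterexample. Each of $U_n,V_n$ either is
an initial tail or was produced in a step $n'<n$, and in the latter case
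$Y_{n'}>M2^{-\theta G_{n'}}$. The two tails were not produced in the same
step. Therefore (\ref{initial}), (\ref{extended}) and~(\ref{edges}) give
$$
\mu(U_n)\mu(V_n)\geq
2^{-\theta(G_{n-1}+G_{n-2})-2\Lambda}\,4^{-(n+\xi_i)} .
$$
Both remainders are at most $M2^{-r}$ for $r=\theta G_n$, so
Lemma~\ref{common} applies. Taking logarithms, and using
$\log r\leq\log\theta+n+4$, we get
\begin{align*}
\theta(n+1)&=r-\theta(G_{n-1}+G_{n-2})\\
&\leq2\Lambda+4(n+\xi_i)+x_i+2t_i+4\log r\\
&\leq8n+16+4\log\theta+4\tau_i .
\end{align*}
But $8n\leq\theta n$, $16\leq\theta/4$, $4\log\theta\leq\theta/2$ and
$4\tau_i\leq\theta/6$, so the last expression is less than $\theta(n+1)$.
This contradiction proves~(\ref{claim}).

Since $Y_N=0$, the claim forces
$\log M<\theta G_N\leq\theta\varphi^{N+4}$. Thus
$N\geq\log_\varphi\log M-\log_\varphi\tau_i-O(1)$, and the lemma follows
from~(\ref{edges}).
\end{proof}

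\begin{proof}[Proof of Theorem~\ref{golden}]
We have
$$
2\sum_{i=M+1}^{2M}b_i\geq b_{2M}+\sum_{i\in J}(b_{i-1}+b_i),
\qquad
k_{2M}+\sum_{i\in J}k_{i-1}\geq\frac12\sum_{i\in J}(k_{i-1}+k_i),
$$
and $b_{2M}\geq k_{2M}-1$. So~(\ref{twoblocks}) gives
\begin{equation}
\label{total}
2\sum_{i=M+1}^{2M}b_i\geq\sum_{i\in J}
\Big(\log M+x_i+\frac{k_{i-1}+k_i}{2}-\delta_{i-1}-\delta_i-2\Big).
\end{equation}
Both $h_{i-1}+1$ and $h_i+1$ are at most $\xi_i\leq\tau_i$, so
$\delta_{i-1}+\delta_i\leq2\Lambda+4\log\tau_i$ by~(\ref{delta}). Also
$\frac12\log_\varphi\tau_i\leq\log\tau_i$. By Lemma~\ref{fibonacci}, the
$i$th summand on the right of~(\ref{total}) is therefore at least
$$
2\Phi(M)+x_i+\frac{\xi_i}{2}-2\Lambda-5\log\tau_i-O(1).
$$
Now $5\log\tau_i\leq\tau_i/2+O(1)$, and $x-|x|/2\geq-\frac32\,2^{-x}$ for
every real $x$. Hence the summand is at least
$$
2\Phi(M)-\tfrac32\,2^{-x_i}-\tfrac12t_i-\tfrac52\Lambda-O(1).
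$$
Using~(\ref{xsum}), $\sum t_i\leq6M$ and $|J|=M-1$, we conclude that
\begin{equation}
\label{dyadic}
\sum_{i=M+1}^{2M}b_i\geq M\Phi(M)-O\big(M\log(2+\lambda/M)\big).
\end{equation}

Apply~(\ref{dyadic}) to $M_j=\lfloor m/2^j\rfloor$ for all $j\geq1$ with
$M_j\geq2$. The intervals $(M_j,2M_j]$ are disjoint. From
$M_j\geq m/2^{j+1}$ we get
$$
\Phi(M_j)\geq\Phi(m)-O(j),\qquad
\log(2+\lambda/M_j)\leq\log(2+\lambda/m)+j+1 .
$$
Moreover $m-O(\log m)\leq\sum_jM_j\leq m$ and $\sum_jjM_j=O(m)$. Adding
the inequalities proves the theorem.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{main}]
Let $T$ have at most $s$ states and code $\sigma$. By~(\ref{linear}),
$|\sigma|\geq\eta\lambda$. Since
$\eta\lambda-\sqrt{2\lambda}\log m\geq-(\log m)^2/(2\eta)$,
Lemma~\ref{states} gives $|\sigma|+|p|\geq m\log(m/s)-O(m)$. For each
constant $c'$ the function $\eta y-c'\log(2+y)$ is bounded below on
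$y\geq0$. Taking $y=\lambda/m$ in Theorem~\ref{golden}, we obtain
$|\sigma|+|p|\geq m\Phi(m)-O(m)$.
\end{proof}

The lower bound just proved holds for every output-linear encoding and
every $s\geq1$. The two expressions in Theorem~\ref{main} are equal when
$s$ is
$$
s^*(m)=m2^{-\Phi(m)}=\frac{\sqrt m}{(\log m)^\gamma},\qquad
\gamma=\frac1{4\log\varphi}=0.360\ldots
$$

\begin{corollary}
\label{threshold}
Let $S$ be tabular. Every minimal description of $w_m$ has
$\Omega(s^*(m))$ states. For each sufficiently large constant $K$, the
least number of states in a description of $w_m$ of size at most
$C_S(w_m)+Km$ is $\Theta(s^*(m))$.
\end{corollary}

\begin{proof}
Fix $K\geq0$. If a description with $s$ states has size at most
$C_S(w_m)+Km$, the lower bound gives $\log(m/s)\leq\Phi(m)+O(1)$, that
is, $s=\Omega(s^*(m))$. Conversely, for large $m$ Theorem~\ref{main}
applies with $s=\lceil s^*(m)\rceil$ and gives a description of size
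$C_S(w_m)+O(m)$.
\end{proof}

Additional states may still improve the linear term, so the corollary
does not give an upper bound for descriptions that are exactly minimal.

\begin{open}
\label{exact}
With respect to the standard encoding, does $w_m$ have a minimal
description with $m^{1/2+o(1)}$ states?
\end{open}

\section{General computable encodings}
\label{general}

By Corollary~\ref{threshold}, the strings $w_m$ show that the state-size
hierarchy is infinite for each tabular encoding. If only~(\ref{linear})
is assumed, the transducers of Section~\ref{upper} may have very long
codes. The same is true of the transducers used
in~\cite[Theorem~4.1]{CSR10}, whose outputs grow with the string being
described. We avoid this difficulty by using one fixed transducer for
each level.

\begin{theorem}
\label{infinite}
If $S$ is output-linear, then $L^S_{\leq n}\neq\{0,1\}^*$ for every
$n\geq1$. Hence the state-size hierarchy with respect to $S$ is infinite.
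\end{theorem}

\begin{proof}
Let $\eta$ be as in~(\ref{linear}). Choose $k\geq2$ so large that $K=2^k$
satisfies
\begin{equation}
\label{choice}
2n(8k+1)^{2n}+2n+8k/\eta<K/2 .
\end{equation}
For $d\geq1$ put $N=K^d$, and let $a_1\cdots a_N$ be a de Bruijn sequence
of order $d$ over $\{1,\ldots,K\}$. This means that, when it is read
cyclically, every word of length $d$ occurs exactly once~\cite{AB}. A
word of length $t\leq d$ then occurs at most $N/K^t$ times in
$a_1\cdots a_N$, and a longer word occurs at most once. Define
$$
x=10^{a_1}10^{a_2}1\cdots0^{a_N}1 .
$$
A transducer independent of $d$ outputs $1$ on its first input symbol and
then decodes successive groups of $k$ symbols as strings $0^a1$. Hence,
for $d$ sufficiently large, $C_S(x)\leq2kN$.

Suppose that $x$ has a minimal description $(T,p)$ with at most $n$
states. Then $|p|\leq2kN$ and $\lambda(T)\leq2kN/\eta$. Each of the $N$
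blocks belongs to one of the following classes.
\begin{itemize}
\item Blocks of length at most $K/4$. There are at most $N/4$ of them.
\item Blocks of cost more than $8k$. There are at most $N/4$ of them.
\item Blocks of cost at most $8k$ that are not inner. The first edge can
be chosen in at most $2n$ ways, and each of the at most $2n$ edges of
cost $1$ occurs between $0$ and $8k$ times. So these blocks have at most
$2n(8k+1)^{2n}$ different lengths, and there are at most
$2n(8k+1)^{2n}N/K$ of them.
\item Inner blocks of transitions whose output contains $t$ inner blocks,
where $1\leq t\leq d$. Such a transition is applied at most $N/K^t$ times
and yields at most $tN/K^t\leq N/K$ inner blocks. The total is at most
$2nN/K$.
\item Inner blocks of length more than $K/4$ in transitions whose output
contains more than $d$ inner blocks. Each such transition is applied at
most once, so there are at most $4\lambda(T)/K\leq8kN/(\eta K)$ of these
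blocks.
\end{itemize}
By~(\ref{choice}) the five bounds sum to less than $N$, a contradiction.
Thus $x\notin L^S_{\leq n}$. Since every string lies on some level, the
hierarchy is infinite.
\end{proof}

The next result shows that the linear growth required
in~(\ref{linear}) cannot be relaxed, even for polynomial-time encodings.

\begin{theorem}
\label{collapse}
Let $\omega:\{0,1,2,\ldots\}\to\{1,2,\ldots\}$ be computable,
nondecreasing and unbounded. There is a polynomial-time encoding $S$ such
that
$$
|\sigma|\geq\frac{\lambda(T^S_\sigma)}{\omega(\lambda(T^S_\sigma))}
$$
for every code $\sigma$, and every minimal description with respect to
$S$ has one state. In particular, $L^S_{\leq1}=\{0,1\}^*$.
\end{theorem}

\begin{proof}
Let $\rho$ range over standard codes, and write $T_\rho$ for
$T^{S_0}_\rho$. Fix a Turing machine that, on input $\rho$, finds the
least $t$ with $\omega(t)>|\rho|$ and writes $0^t$ on a blank tape. Let
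$H(\rho)$ be its running time. Then $H(\rho)\geq t$, so
$\omega(H(\rho))>|\rho|$.

For $p\in\{0,1\}^*$ let $Z_{\rho,p}$ be the one-state transducer with
output $T_\rho(p)$ on input $0$ and output $\rho^\dagger p$ on input $1$.
The second output determines $\rho$ and $p$, so these transducers are
pairwise distinct. In $S$ we give $Z_{\rho,p}$ the code
$1\rho^\dagger0^{H(\rho)}p$. Each transducer $T_\rho$ that is not of this
form receives the code $0\rho^\dagger0^{H(\rho)+2}$. This defines a
bijection between codes and transducers.

Given a string $\sigma$, we can extract the candidate $\rho$, test that
it is a standard code, and run the machine for $|\sigma|$ steps. This
either determines $H(\rho)$ or shows that $\sigma$ is not a code. We can
then check the padding and write down the transition table. If $\sigma$
begins with $0$, we also test whether $T_\rho$ has the form
$Z_{\rho',p'}$, by reading $\rho'$ and $p'$ from its second output and
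computing $T_{\rho'}(p')$. All of this takes polynomial time.

A code $\sigma$ beginning with $0$ satisfies
$|\sigma|\geq|\rho|\geq\lambda(T_\rho)$. Now let $\sigma$ be the code of
$Z_{\rho,p}$ and put $\lambda=\lambda(Z_{\rho,p})$. If
$\lambda\leq H(\rho)$, then again $|\sigma|\geq\lambda$. Otherwise
$\omega(\lambda)\geq|\rho|+1$, and
$$
\lambda\leq|\rho||p|+2|\rho|+|p|\leq(|\rho|+1)(|p|+2)
\leq\omega(\lambda)\,|\sigma| .
$$

Finally, a description $(T_\rho,p)$ with at least two states has size
$2|\rho|+H(\rho)+|p|+3$ with respect to $S$. The pair $(Z_{\rho,p},0)$
describes the same string and is one symbol shorter.
\end{proof}

\section{Conclusion}

For tabular encodings we have determined the finite-state complexity of
$w_m$ up to a bounded number of bits per run, together with its
dependence on the number of states from order $\log m$ onwards. The
coefficients do not depend on the details of the encoding. They arise
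because every transition consumes an input symbol, and because an output
must be written out again for every state in which it is produced.
Charging for outputs at a linear rate is also enough to make the
state-size hierarchy infinite, while the weaker charges of
Theorem~\ref{collapse} are not.

Our estimates are asymptotic and do not give the complexity of $w_{99}$.
Besides Open problem~\ref{exact}, we have left open the behaviour of
$C_S^{\leq s}(w_m)$ for $s<c\log m$. In that range the transducer has few
outputs to choose from, and bounds for the postage stamp problem may be
needed.

\end{document}
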